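# Estimating the Best Parameter in a Misspecified Gaussian Model: In the Worst Case, Information Risk Minimization Squares the Sample Size

Claude

*Autonomous unpublished manuscript*

***Abstract*— Information risk minimization (IRM) includes Gibbs and Bayesian posteriors, their variational approximations, and penalized empirical risk minimization. We determine how many samples it can lose when a convex class is misspecified and the goal is to estimate the best parameter of the class in squared distance. We use the Gaussian location model with unit variance and a mean within distance one of the class. The prior, temperature and variational family are arbitrary, but do not depend on the data. For every compact convex class of diameter at most one, a Gibbs estimator with $n^2$ samples, whose prior may leave the class, attains the $n$-sample minimax risk up to a universal constant. No sample size $o(n^2)$ has this property. For Sobolev ellipsoids of smoothness $s<1/2$ in dimension at least $n^2$, the minimax rate is $n^{-2s/(2s+1)}$, while the best IRM rate with a prior on the class is $n^{-s}$. Priors outside the class restore the minimax rate if $s>1/4$. If $s<1/4$, the best rate they give is $n^{-s/(1-s)}$.**

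***Index Terms*— Gibbs algorithm, lower bound, minimax, misspecification, PAC-Bayes, penalized least squares**

## I. Introduction

This paper asks how far the optimality of information risk minimization extends. Zhang [1] proved upper bounds for this method over convex classes that need not contain the truth. His matching lower bounds take the truth inside the class. In that case a suitable prior removes the known defects of empirical risk minimization. For example, in the Gaussian model, least squares on a net attains the local entropy rate [2], which is minimax for every bounded convex class [3]. We show that for a truth outside the class, there is a loss that no prior removes.

We observe $n$ independent samples from $N(\mu,I_D)$. Their average is $Y=\mu+\zeta$, where $\zeta\sim N(0,I_D/n)$. The class $\mathcal G\subset\mathbb R^D$ is compact and convex, and the loss is $\frac12\|Z-\theta\|^2$. The best parameter, called $\theta_{\mathcal G}$ in [1], is the Euclidean projection $\Pi(\mu)$ of $\mu$ onto $\mathcal G$. Unless stated otherwise, $\mu$ ranges over
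$$\mathcal M=\{\mu:\operatorname{dist}(\mu,\mathcal G)\le1\}.$$
The *risk* of an estimator at $\mu$ is $\mathbf E\|\hat\theta-\Pi(\mu)\|^2$, and the minimax risk is
$$\mathsf M_n(\mathcal G)=\inf_{\hat\theta}\sup_{\mu\in\mathcal M}\mathbf E\|\hat\theta-\Pi(\mu)\|^2 .$$

Distance to the best parameter is the usual criterion for misspecified posteriors [4], and has also been studied for constrained least squares [5]. The excess loss bounds of [1] control it, because for $\theta\in\mathcal G$,
$$R(\theta):=\tfrac12\|\theta-\mu\|^2-\tfrac12\|\Pi(\mu)-\mu\|^2\ge\tfrac12\|\theta-\Pi(\mu)\|^2. \tag{1}$$
Our separations concern the distance, not the excess loss $R$.

Given a prior $\pi$ on $\mathbb R^D$, a number $\rho>0$ and a set $S$ of distributions, IRM selects
$$\hat\pi_Y\in\arg\min_{\hat\pi\in S}\left[\mathbf E_{\theta\sim\hat\pi}\tfrac12\|Y-\theta\|^2+\frac{D_{KL}(\hat\pi\|\pi)}{\rho n}\right]. \tag{2}$$
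We assume that the minimum is finite and attained, with a measurable selection. The triple $(\pi,\rho,S)$ may depend on $n$ and $\mathcal G$, but not on the data. Unrestricted $S$ gives the Gibbs algorithm, which is the Bayesian posterior when $\rho=1$. Point masses and a discrete prior give penalized least squares.

Let $\bar\theta(Y)$ be the mean of $\hat\pi_Y$, and let $\mathsf I_n(\mathcal G)$ be the infimum of its maximal risk over all $(\pi,\rho,S)$. We call IRM *proper* if $\pi(\mathcal G)=1$, as in [1], and write $\mathsf I^{\rm pr}_n(\mathcal G)$ for the corresponding infimum. Thus $\mathsf M_n\le\mathsf I_n\le\mathsf I_n^{\rm pr}$. By Jensen's inequality, our lower bounds also hold for a draw from $\hat\pi_Y$. Our upper bounds for IRM are obtained with such draws.

Section II relates IRM to gradients of convex functions. Section III shows that $\mathsf I_{n^2}\le C\,\mathsf M_n$ for every class of diameter at most one, and Section IV shows that the square is necessary. Section V gives exact rates for Sobolev ellipsoids. The proofs are collected in Section VI, and Section VII discusses the scope of the results.

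## II. Information Risk Minimization and Convex Potentials

The following proposition lets us treat all priors and temperatures together.

*Proposition 2.1 (Convex Potentials):*

1. For every IRM method there is a finite convex function $\Psi$ on $\mathbb R^D$ such that $\bar\theta(y)\in\partial\Psi(y)$ for all $y$.
2. Let $\Psi$ be convex and Lipschitz. There are Gibbs algorithms with finitely supported priors whose draws have risks converging to the risk of $\nabla\Psi(Y)$, uniformly on $\mathcal M$. If all subgradients of $\Psi$ lie in $\mathcal G$, these algorithms can be taken proper.

The correspondence between penalized least squares and convex potentials is known, including for nonconvex penalties [6]. Part 1 remains true if the KL term in (2) is replaced by any functional of $\hat\pi$ that does not depend on the data. Our lower bounds use only this part. They therefore also cover arbitrary fixed penalties, as well as model selection with a common loss [1, Section III-A].

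## III. Upper Bounds

We first extract a geometric consequence from the existence of a good estimator. The estimator itself can be arbitrary.

*Lemma 3.1 (Sensitivity Bound):* Suppose that $\mathcal G$ has diameter at most one, and that some estimator based on $n$ samples has risk at most $\eta^2$ on $\mathcal M$. Then there is a seminorm $|\cdot|_*$ on $\mathbb R^D$ such that, for $\xi\sim N(0,I_D)$,
$$\mathbf E|\xi|_*^2\le36\,n^2\eta^2 . \tag{3}$$
Moreover, if $\delta\ge1$ and $\mu,\nu$ are within distance $\delta$ of $\mathcal G$, then
$$\|\Pi(\mu)-\Pi(\nu)\|\le2\delta\eta+|\mu-\nu|_* . \tag{4}$$

Inequality (3) does not involve the dimension. It says that the noise in an average of $n^2$ samples has seminorm $O(\eta)$, however large its Euclidean norm is.

The proof applies the convex duality behind the information exponential inequality of [1] to the derivative of a smoothed estimator. Bounding suprema by Gaussian perturbation and this duality is a PAC-Bayesian technique; see [7]. The Gaussian width of a set of gradients was used as a complexity measure, for a different purpose, in [8].

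*Theorem 3.1 (Squaring Suffices):* For every compact convex $\mathcal G\subset\mathbb R^D$ of diameter at most one, and all $n,N\ge1$,
$$\mathsf I_N(\mathcal G)\le\left(44+\frac{90\,n}{\sqrt N}\right)^2\mathsf M_n(\mathcal G).$$
In particular, $\mathsf I_{n^2}(\mathcal G)\le134^2\,\mathsf M_n(\mathcal G)$.

To describe the estimator, translate the class so that $0\in\mathcal G$. Let $\Gamma$ be the compact convex set with support function $|\cdot|_*$. We use
$$\tilde\theta(Y)=\arg\min_{\theta\in3\Gamma}\left[\tfrac12\|Y-\theta\|^2+2\operatorname{dist}(\theta,\mathcal G)\right], \tag{5}$$
and then approximate it by Gibbs algorithms. Their priors may charge points outside $\mathcal G$, and $\rho$ may be large.

## IV. Lower Bounds

Suppose that one coordinate of $\Pi(\mu)$ depends on the length of a $k$-dimensional block $g$ of $\mu$. That length can be estimated with about $\sqrt k$ samples, while the direction of $g$ needs about $k$.

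The Hessian of a potential is symmetric. Hence, if the one coordinate of an IRM estimate responds to $g$, the block of that estimate must be correlated with $g$. IRM is thus forced to learn the direction in order to use the length. The next lemma makes this precise, using a form of the cyclic monotonicity of subgradients [9].

*Lemma 4.1 (Rectangle Inequality):* Let $e$ be a coordinate vector and $J$ a set of other coordinates. Let $g$ have independent uniform entries $\pm b$ on $J$ and vanish elsewhere. Suppose that $xe\in\mathcal G$ for $x\in[x_0,x_1]$. Suppose also that
$$\langle e,\Pi(xe+g)\rangle-x$$
is at least $\Delta$ for all such $x$ and $g$, or is at most $-\Delta$ for all of them.

If an IRM mean based on $n$ samples has risk at most $r^2$ at all points $xe$ and $xe+g$, then
$$(x_1-x_0)(\Delta-2r)\le b^2\sqrt{n|J|}\,\Big(r+\max_{\theta\in\mathcal G}\|\theta_J\|\Big), \tag{6}$$
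where $\theta_J$ is the restriction of $\theta$ to $J$. If the method is proper and $\sum_{k\in J}\theta_k^2/a_k^2\le1$ on $\mathcal G$, then also
$$(x_1-x_0)(\Delta-2r)\le b^2\Big(n\sum_{k\in J}a_k^2\Big)^{1/2}. \tag{7}$$

The estimators that beat IRM use a standard estimate of a norm; see, for example, [10].

*Lemma 4.2:* For a set $J$ of coordinates and weights $a_k>0$, define
$$Q_J=\Big(\sum_{k\in J}a_k^2\mu_k^2\Big)^{1/2},\qquad \hat Q_J=\Big(\sum_{k\in J}a_k^2(Y_k^2-1/n)\Big)_+^{1/2}.$$
Then, for every $\mu\in\mathbb R^D$,
$$\mathbf E(\hat Q_J-Q_J)^2\le\frac{11}{n}\Big(\sum_{k\in J}a_k^4\Big)^{1/2}.$$

*Theorem 4.1 (Squaring Is Necessary):* Let $n\le N\le n^2$ and $\Lambda=n^2/N$.

1. For every $\epsilon\in[1/n,\Lambda^{-2/3}]$ there is a truncated circular cone $\mathcal G$ of diameter at most one such that
$$\mathsf M_n(\mathcal G)\le41\epsilon,\qquad \mathsf I_N(\mathcal G)\ge2^{-10}\Lambda^{1/3}\epsilon .$$
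2. For every $\epsilon\in[1/n,\Lambda^{-1}]$ there is such a cone with
$$\mathsf M_n(\mathcal G)\le41\epsilon,\qquad \mathsf I^{\rm pr}_N(\mathcal G)\ge2^{-10}\Lambda^{1/2}\epsilon .$$

Both lower bounds also hold at every sample size below $N$.

Thus $n^2$ in Theorem 3.1 cannot be replaced by any $o(n^2)$, whatever the constant. Taking $N=n$ and $\epsilon=1/n$ gives classes, depending on $n$, with minimax risk $O(1/n)$. On the first, every IRM method has maximal risk $\Omega(n^{-2/3})$. On the second, every proper one has maximal risk $\Omega(n^{-1/2})$.

*Remark 4.1:* Empirical risk minimization can be suboptimal even for a well-specified class [11]. Convex examples appear in [12]–[14], and our cones borrow the idea of combining one long direction with many short ones. In those well-specified problems, a net restores the minimax rate. Penalized selection is also suboptimal for aggregation over finite classes [15], where averaging with exponential weights does better. Failures of Bayesian estimates of functionals, for certain kinds of priors, are studied in [16]. Theorem 4.1 differs from these results by excluding all nets, fixed penalties, priors and temperatures at once.

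## V. An Example: Sobolev Ellipsoids

The loss also occurs on a standard class. Let $a_k=k^{-s}$ and
$$\mathcal G_s=\Big\{\theta\in\mathbb R^D:\sum_{k\le D}\theta_k^2/a_k^2\le1\Big\}.$$
For functions of several variables, $s$ corresponds to the smoothness divided by the number of variables. Constants in $\asymp$ and $\lesssim$ depend only on $s$.

*Theorem 5.1:* Fix $0<s\le1/2$. For all sufficiently large $n$ and all $D\ge n^2$, the following hold.

1. $\mathsf M_n(\mathcal G_s)\asymp n^{-2s/(2s+1)}$.
2. $\mathsf I_n^{\rm pr}(\mathcal G_s)\asymp n^{-s}$ if $s<1/2$, and $\mathsf I_n^{\rm pr}(\mathcal G_s)\asymp\sqrt{\ln n/n}$ if $s=1/2$.
3. $\mathsf I_n(\mathcal G_s)\asymp n^{-s/(1-s)}$ if $s<1/4$, and $\mathsf I_n(\mathcal G_s)\asymp n^{-2s/(2s+1)}$ if $s>1/4$.
4. Suppose that $s>1/4$ and that $\mu$ ranges over all of $\mathbb R^D$. The minimax rate in part 1 is unchanged. However, if $D$ is large enough in terms of $n$, every proper IRM method has maximal risk at least $1/256$.

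The rate in part 1 is the classical well-specified rate [17]. Misspecification therefore does not change the minimax order here. It costs a power of $n$ for every proper IRM method when $s<1/2$, and for every IRM method when $s<1/4$.

*Remark 5.1:* The entropy exponent of $\mathcal G_s$ is $p=1/s$. Rakhlin, Sridharan and Tsybakov [18] obtained the excess loss bound $n^{-1/p}$ for misspecified regression with $p>2$, in contrast to the well-specified rate $n^{-2/(2+p)}$. Both exponents appear in Theorem 5.1, but for the same misspecified problem and the same criterion. The slower one is the limit of proper IRM, and the faster one is attainable.

## VI. Proofs

### A. Proofs for Section II

*Proof of Proposition 2.1:* For part 1, let
$$\Psi(y)=\sup_{\hat\pi}\left[\langle y,\mathbf E_{\hat\pi}\theta\rangle-\tfrac12\mathbf E_{\hat\pi}\|\theta\|^2-\frac{D_{KL}(\hat\pi\|\pi)}{\rho n}\right],$$
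where $\hat\pi$ ranges over the members of $S$ with finite objective in (2). This is a finite supremum of affine functions. At $y$ it is attained by the one with slope $\bar\theta(y)$, which is therefore a subgradient.

For part 2, take supporting affine functions at a countable dense set of points. This gives
$$\Psi(y)=\sup_j\,[\langle y,\theta_j\rangle-p_j],$$
where the $\theta_j$ are subgradients and hence bounded. Put prior mass proportional to $\exp(\rho n(\frac12\|\theta_j\|^2-p_j))$ on $\theta_j$ for $j\le K$, and take $\rho=K$.

Let $d_j=\Psi(y)-\langle y,\theta_j\rangle+p_j\ge0$. The Gibbs weights are proportional to $e^{-\rho nd_j}$, so
$$\mathbf E_{\hat\pi_y}d_j\le\min_{j\le K}d_j+\frac{\ln K}{Kn}\longrightarrow0 .$$
For every $h$ we have $\langle h,\theta_j\rangle\le\Psi(y+h)-\Psi(y)+d_j$. At a point of differentiability, maximizing over $\|h\|=t$ gives
$$\|\theta_j-\nabla\Psi(y)\|\le o(1)+d_j/t,$$
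where the $o(1)$ term tends to zero with $t$ and does not depend on $j$. Since the slopes are bounded, $\mathbf E_{\hat\pi_y}\|\theta-\nabla\Psi(y)\|^2\to0$ for almost every $y$.

The densities of $Y$ for $\mu\in\mathcal M$ have a common integrable majorant. Dominated convergence now gives the uniform statement. The priors are supported on subgradients, which proves the last claim. ■

### B. Proofs for Section III

All risks are invariant under a common translation of the class, the mean and the estimator. We assume that $0\in\mathcal G$, so that $\|\nu\|\le2$ on $\mathcal M$.

*Proof of Lemma 3.1:* Projecting the estimator onto $\mathcal G$ and averaging over its randomization do not increase its risk. We may therefore take $\hat\theta$ bounded and deterministic. Define
$$F(\nu)=\mathbf E\,\hat\theta(\nu+\xi/\sqrt n),\qquad |u|_*=\sup_{\nu\in\mathcal M}\|F'(\nu)u\|,$$
where $F'$ is the Jacobian. We have $\|F-\Pi\|\le\eta$ on the convex set $\mathcal M$. Integration along a segment gives (4) for $\delta=1$.

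For general $\delta$, let $\theta=\Pi(\mu)$, $\theta'=\Pi(\nu)$ and $\lambda=1/\delta$. Moving a point toward its projection does not change the projection, so
$$\theta=\Pi((1-\lambda)\theta+\lambda\mu),\qquad\theta'=\Pi((1-\lambda)\theta'+\lambda\nu).$$
Both $(1-\lambda)\theta+\lambda\mu$ and $(1-\lambda)\theta+\lambda\nu$ lie in $\mathcal M$. Apply the case $\delta=1$ to these two points, and then use that $\Pi$ is 1-Lipschitz:
$$\|\theta-\theta'\|\le2\eta+\lambda|\mu-\nu|_*+(1-\lambda)\|\theta-\theta'\| .$$
Rearranging proves (4).

To prove (3), we split the noise into two halves. Let $\gamma_y=N(y,I_D/(2n))$, and let $A(y)$ be the Jacobian of $y\mapsto\int\hat\theta\,d\gamma_y$. Then $F'(\nu)=\int A\,d\gamma_\nu$. For any fixed vector $c$,
$$A(y)=\sqrt{2n}\;\mathbf E\big[(\hat\theta(y+\xi/\sqrt{2n})-c)\,\xi^{\top}\big].$$
The coordinates of $\xi$ are orthonormal in $L^2$. Bessel's inequality therefore bounds the Frobenius norm by $\|A(y)\|_F^2\le2n\int\|\hat\theta-c\|^2d\gamma_y$. Taking $c=\Pi(\nu)$ and integrating, we obtain
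$$\int\|A\|_F^2\,d\gamma_\nu\le2n\eta^2\qquad(\nu\in\mathcal M).$$
Put $W(y,u)=\|A(y)u\|^2/\|A(y)\|_F^2$, with $W=0$ where $A(y)=0$. By the Cauchy–Schwarz inequality,
$$\|F'(\nu)u\|^2\le2n\eta^2\int W(y,u)\,d\gamma_\nu(y). \tag{8}$$

For fixed $y$, the variable $W(y,\xi)$ is zero or a convex combination of $\chi^2_1$ variables. Hence $\mathbf Ee^{W(y,\xi)/4}\le\sqrt2$. Also, $D_{KL}(\gamma_\nu\|\gamma_0)=n\|\nu\|^2\le4n$.

We now apply the duality $\int f\,d\gamma_\nu\le D_{KL}(\gamma_\nu\|\gamma_0)+\ln\int e^fd\gamma_0$ of [1, Proposition 7.1] to $f=W(\cdot,\xi)/4$. Together with Jensen's inequality, it gives
$$\mathbf E\sup_{\nu\in\mathcal M}\int W(y,\xi)\,d\gamma_\nu(y)\le16n+4\ln\sqrt2\le18n .$$
Combining this with (8) proves (3). ■

*Proof of Theorem 3.1:* Fix $\eta>\sqrt{\mathsf M_n(\mathcal G)}$. If $\eta\ge1/8$, the prior concentrated at $0$ has risk at most $1\le64\eta^2$. Assume therefore that $\eta<1/8$, and take the seminorm of Lemma 3.1.

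We first bound inner products with elements of the class. Let $\theta\in\mathcal G$, $\|u\|=1$ and $q=\Pi(u)$. By (4), $\|q\|\le2\eta+|u|_*$. The projection inequality $\langle u-q,\theta-q\rangle\le0$ gives
$$\langle u,\theta\rangle\le\langle u,q\rangle+\langle q,\theta-q\rangle\le2\|q\|.$$
By symmetry and homogeneity,
$$|\langle h,\theta\rangle|\le4\eta\|h\|+2|h|_*\qquad(h\in\mathbb R^D,\ \theta\in\mathcal G). \tag{9}$$

Now let $Y=\mu+\zeta$ be the average of $N$ samples, with $\mu\in\mathcal M$. Let $\tilde\theta$ be given by (5), and put $x=\Pi(\tilde\theta)$ and $t=\|\tilde\theta-x\|$. The optimality condition for (5) is
$$Y-\tilde\theta=2p+u,$$
where $u$ is normal to $3\Gamma$ at $\tilde\theta$, and $p$ is a subgradient of the distance function at $\tilde\theta$. Thus $\langle u,\tilde\theta\rangle=3|u|_*$. The vector $p$ is normal to $\mathcal G$ at $x$ and satisfies $\tilde\theta=x+tp$. It has $\|p\|\le1$, with equality if $t>0$.

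Set
$$\nu=Y-u=x+(t+2)p,\qquad h=\nu-\mu=\zeta-u .$$
Then $\Pi(\nu)=x$, $\operatorname{dist}(\nu,\mathcal G)\le t+2$ and $\|h\|\le t+4$. If $t>0$, then
$$\langle p,h\rangle=t+2+\langle p,x-\Pi(\mu)\rangle+\langle p,\Pi(\mu)-\mu\rangle\ge1 .$$
Using (9) and $\eta<1/8$, we obtain in all cases
$$\langle\tilde\theta,h\rangle\ge t-4\eta(t+4)-2|h|_*\ge t/2-16\eta-2|h|_* .$$
On the other hand, since $\tilde\theta\in3\Gamma$,
$$\langle\tilde\theta,h\rangle=\langle\tilde\theta,\zeta\rangle-3|u|_*\le6|\zeta|_*-3|h|_* .$$
It follows that $t/2+|h|_*\le6|\zeta|_*+16\eta$. Applying (4) with $\delta=t+2$ gives
$$\|\tilde\theta-\Pi(\mu)\|\le t+2(t+2)\eta+|h|_*\le4\eta+\tfrac52\big(t/2+|h|_*\big)\le44\eta+15|\zeta|_* .$$
By (3) and Minkowski's inequality, the risk of $\tilde\theta$ is at most $(44+90n/\sqrt N)^2\eta^2$.

Finally, $\tilde\theta$ is the gradient of the convex Lipschitz function
$$y\mapsto\max_{\theta\in3\Gamma}\left[\langle y,\theta\rangle-\tfrac12\|\theta\|^2-2\operatorname{dist}(\theta,\mathcal G)\right].$$
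Apply Proposition 2.1 and let $\eta^2$ decrease to $\mathsf M_n(\mathcal G)$. ■

### C. Proofs for Section IV

*Proof of Lemma 4.1:* Take $\Psi$ from Proposition 2.1, let $g$ be independent of $\zeta$, and define
$$A(x)=\Psi(xe+g+\zeta)-\Psi(xe+\zeta).$$
The subgradient inequality gives
$$\langle g,\bar\theta(xe+\zeta)\rangle\le A(x)\le\langle g,\bar\theta(xe+g+\zeta)\rangle .$$
Both outer terms are integrable by the risk assumption, and the left one has mean zero. With $\bar g=\mathbf E[g\mid g+\zeta]$, we get
$$0\le\mathbf EA(x)\le T(x):=\mathbf E\langle\bar g,\bar\theta(xe+g+\zeta)\rangle .$$

A finite convex function of one variable is the integral of any selection of its subgradients. Hence
$$A(x_1)-A(x_0)=\int_{x_0}^{x_1}\langle e,\bar\theta(xe+g+\zeta)-\bar\theta(xe+\zeta)\rangle\,dx .$$
The bias of each of the two estimates has norm at most $r$. Taking expectations gives
$$(x_1-x_0)(\Delta-2r)\le|\mathbf EA(x_1)-\mathbf EA(x_0)|\le\max\{T(x_0),T(x_1)\}.$$

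For $k\in J$ we have $\bar g_k=b\tanh(nb(g_k+\zeta_k))$. Since $\tanh$ is odd and 1-Lipschitz,
$$\mathbf E\bar g_k^2=\mathbf Eg_k\bar g_k=b^2\,\mathbf E\tanh(nb^2+nb\zeta_k)\le nb^4 .$$
The $L^2$ norm of $\bar\theta_J$ is at most $r+\max_{\mathcal G}\|\theta_J\|$, so the Cauchy–Schwarz inequality gives (6). For a proper method, $\bar\theta\in\mathcal G$. Then $T(x)\le\mathbf E(\sum_Ja_k^2\bar g_k^2)^{1/2}$, which gives (7). ■

*Proof of Lemma 4.2:* The sum defining $\hat Q_J$ equals $Q_J^2+U+V$, where
$$U=2\sum_Ja_k^2\mu_k\zeta_k,\qquad V=\sum_Ja_k^2(\zeta_k^2-1/n).$$
Therefore $|\hat Q_J-Q_J|\le|U|/Q_J+\sqrt{|V|}$, where the first term is omitted if $Q_J=0$. Put $\sigma=(\sum_Ja_k^4)^{1/2}$. Then $\mathbf EU^2\le4\sigma Q_J^2/n$ and $\mathbf EV^2=2\sigma^2/n^2$. The mean squared error is thus at most $(8+2\sqrt2)\sigma/n$. ■

*Proof of Theorem 4.1:* For $0<\tau\le1/2$ and $0<\kappa\le\tau/2$, consider
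$$\mathcal G=\{(t,v)\in\mathbb R\times\mathbb R^k:0\le t\le\tau,\ \|v\|\le\kappa t\}.$$
Its base has radius $w=\kappa\tau\le1/8$, and its diameter is at most one.

Write $[\,\cdot\,]$ for projection onto $[0,\tau]$. The first coordinate $t^*$ of $\Pi(x,g)$ minimizes $(t-x)^2+(\|g\|-\kappa t)_+^2$ over $[0,\tau]$. Hence $t^*=[x+\kappa(\|g\|-\kappa t^*)_+]$, and
$$\big|t^*-[x+\kappa\|g\|]\big|\le\kappa w. \tag{10}$$

*Upper bound.* Use the estimator $([Y_1+\kappa\hat Q_J],0)$, where $J$ consists of the last $k$ coordinates and all weights equal one. Its error on $J$ is at most $w$. By (10) and Lemma 4.2,
$$\mathsf M_n(\mathcal G)\le4w^2+\frac3n+\frac{33\kappa^2\sqrt k}{n}. \tag{11}$$

*Lower bound.* Apply Lemma 4.1 with at most $N$ samples, $b=k^{-1/2}$ and $[x_0,x_1]=[0,\tau/2]$. Since $\|g\|=1$, all the means involved lie in $\mathcal M$. By (10), we can take $\Delta=\kappa/2$.

Suppose that $r<\kappa/8$. Then the left sides of (6) and (7) exceed $w/8$.

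- If $k\ge64N/\tau^2$, the right side of (6) is at most $(\tau/8)(\kappa/8+w)<w/8$.
- If the method is proper and $k\ge256N$, the right side of (7), with all weights equal to $w$, is at most $w/16$.

In either case we have a contradiction, so the maximal risk is at least $\kappa^2/64$.

*Choice of parameters.* In both parts let $w=\sqrt\epsilon/8$ and $\kappa=w/\tau$.

For part 1, take $\tau=\Lambda^{-1/6}/2$ and $k=\lceil64N/\tau^2\rceil$. Then $\kappa^2=\Lambda^{1/3}\epsilon/16$ and $\sqrt k/n\le18\Lambda^{-1/3}$.

For part 2, take $\tau=\Lambda^{-1/4}/2$ and $k=256N$. Then $\kappa^2=\Lambda^{1/2}\epsilon/16$ and $\sqrt k/n=16\Lambda^{-1/2}$.

In each part, the upper limit on $\epsilon$ ensures $\kappa\le\tau/2$. Since $1/n\le\epsilon$, the right side of (11) is at most $41\epsilon$. ■

### D. Proofs for Section V

We prove Theorem 5.1 in four steps. Let $\mathcal G_s^{(m)}$ denote the elements of $\mathcal G_s$ supported on the first $m$ coordinates.

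*1) The minimax rate.* For $\mu$ in the infinite-dimensional ellipsoid, the minimax risk has order $n^{-2s/(2s+1)}$ [17]. Truncation to $D\ge n^2$ coordinates lowers it by at most $D^{-2s}\le n^{-4s}$. This proves the lower bound in part 1, and hence the lower bound in part 3 for $s>1/4$.

For the upper bound, fix $m\le n$ and put $\epsilon=m^{-2s}$. Write $\theta=(x,v)$, where $x$ consists of the first $m$ coordinates. Every $\theta\in\mathcal G_s$ has $\|v\|^2\le\epsilon$. Define
$$Q=\Big(\sum_{k>m}a_k^2\mu_k^2\Big)^{1/2},\qquad B(x)=\Big(1-\sum_{k\le m}x_k^2/a_k^2\Big)^{1/2},$$
$$H(x)=\langle\mu,x\rangle-\tfrac12\|x\|^2+QB(x),\qquad x\in\mathcal G_s^{(m)}.$$
For fixed $x$, the maximum of $\langle\mu,\theta\rangle-\frac12\|\theta\|^2$ over admissible $v$ lies between $H(x)-\epsilon/2$ and $H(x)$. Thus the first block $x^*$ of $\Pi(\mu)$ satisfies $H(x^*)\ge\max H-\epsilon/2$.

Given any statistic $\hat Q\ge0$, define $\hat H$ by replacing $(\mu,Q)$ in $H$ with $(Y,\hat Q)$. Let $\hat x$ be its maximizer. The function $\hat H$ is 1-strongly concave, and $0\le B\le1$, so
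$$\tfrac12\|\hat x-x^*\|^2\le\hat H(\hat x)-\hat H(x^*)\le\epsilon/2+\langle\zeta,\hat x-x^*\rangle+|\hat Q-Q| .$$
The inner product is at most $\sum_{k\le m}\zeta_k^2+\frac14\|\hat x-x^*\|^2$. Adding the error on the remaining coordinates gives
$$\mathbf E\|(\hat x,0)-\Pi(\mu)\|^2\le3\epsilon+\frac{4m}n+4\,\mathbf E|\hat Q-Q|. \tag{12}$$

Take $\hat Q=\hat Q_J$ with $J=\{m<k\le m^2\}$. For $\mu\in\mathcal M$,
$$0\le Q-Q_J\le a_{m^2}\|\mu\|\le2\epsilon. \tag{13}$$
Since $\sum_Ja_k^4\le m^2\epsilon^2$, Lemma 4.2 gives $\mathbf E|\hat Q_J-Q_J|\le\sqrt{11m\epsilon/n}$. The risk is therefore $O(\epsilon+m/n)$. Choosing $m\asymp n^{1/(2s+1)}$ proves part 1.

If $s>1/4$, take $J=\{m<k\le D\}$ instead. Then $Q_J=Q$ and $\sum_Ja_k^4\lesssim m\epsilon^2$. The same rate follows for every $\mu\in\mathbb R^D$, which is the first claim of part 4.

*2) Lower bounds for IRM.* Fix a coordinate $j$ and put $e=e_j$ and $\tau=a_j$. In Lemma 4.1, take $[x_0,x_1]=[\tau/2,\tau]$ and $J\subset\{k>j\}$. Write $\Sigma=\sum_Ja_k^2$, and suppose that
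$$b^2\Sigma\ge16\tau^4. \tag{14}$$
The projection onto the ellipsoid is
$$\Pi(\mu)_k=\frac{a_k^2\mu_k}{a_k^2+\lambda},$$
where $\lambda\ge0$ is the smallest number with $\sum_ka_k^2\mu_k^2/(a_k^2+\lambda)^2\le1$. For $\mu=xe+g$, condition (14) forces $\lambda\ge3\tau^2$. Hence $\Pi(\mu)_j\le x/4$, and we can take $\Delta=3\tau/8$.

If $r<\tau/16$, the left sides of (6) and (7) exceed $\tau^2/8$. Thus, whenever the relevant right side is at most $\tau^2/8$ for such $r$, the maximal risk is at least $\tau^2/256$.

For proper methods, take $b=4\tau^2/\sqrt\Sigma$. The right side of (7) is $16\tau^4\sqrt{n/\Sigma}$, which is at most $\tau^2/8$ if
$$\Sigma\ge2^{14}n\tau^4. \tag{15}$$
With $j=1$ and $J=\{2,\dots,D\}$, this holds for large $D$, because $s\le1/2$. That completes part 4.

For part 2, define
$$\psi_n=\Big(\frac1n\sum_{k\le n}k^{-2s}\Big)^{1/2}.$$
It has the order stated in part 2, and $\psi_n\ge n^{-s}$. Let $j$ be the first index with $a_j^2\le2^{-8}\psi_n$, and let $J=\{j<k\le n\}$. Then $\tau^2\asymp\psi_n$ and $j\lesssim\sqrt n$. Consequently $\Sigma\ge n\psi_n^2/4$ for large $n$, and (15) holds. It also gives $\|g\|^2\le16n\tau^4/\Sigma\le1$, so all the means lie in $\mathcal M$. Hence $\mathsf I_n^{\rm pr}\gtrsim\psi_n$.

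For part 3 with $s<1/4$, let $K$ be the least even integer with $K^{1-s}\ge4096n$. Take
$$J=\{K/2<k\le K\},\qquad b^2=2/K,$$
so that $\|g\|=1$. Let $j$ be the first index with $a_j^2\le K^{-s}/4$. For large $n$ we have $j\le K/2$, $K\le D$ and $\tau^2\ge K^{-s}/8$. Condition (14) holds because $b^2\Sigma\ge K^{-2s}$.

Since $K\tau^2\ge512n$, for $r<\tau/16$ the right side of (6) is at most
$$2\tau\sqrt{2n/K}\le\tau^2/8.$$
Therefore $\mathsf I_n\gtrsim K^{-s}\asymp n^{-s/(1-s)}$.

*3) The upper bound for proper IRM.* Let $\hat\theta$ be the projection of $Y$ onto $\mathcal G_s^{(n)}$, and let $\theta^\circ$ be the truncation of $\Pi(\mu)$ to $n$ coordinates. Since $\|\theta^\circ-\Pi(\mu)\|\le n^{-s}$, we have $R(\theta^\circ)\le2n^{-s}$ for $\mu\in\mathcal M$. The definition of $\hat\theta$ gives
$$R(\hat\theta)\le R(\theta^\circ)+\langle\zeta,\hat\theta-\theta^\circ\rangle\le2n^{-s}+\Big(\sum_{k\le n}a_k^2\zeta_k^2\Big)^{1/2}-\langle\zeta,\theta^\circ\rangle .$$
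By (1), the risk is at most $4n^{-s}+2\psi_n\le6\psi_n$. The projection is the gradient of a convex Lipschitz function and takes values in $\mathcal G_s$. Proposition 2.1 now completes part 2.

*4) The upper bound for unrestricted IRM.* Let $s\ne1/4$. We turn the estimator of step 1 into a gradient by writing its norm estimates as differences of convex functions.

Let $m=2^L\le n$ with $L\ge1$, and put $\epsilon=m^{-2s}$. For $l=1,\dots,L$, define
$$k_l=2^{l-1}m,\qquad J_l=\{k_l<k\le2k_l\},\qquad\alpha_l=k_l^{-s},$$
$$z_l(y)=\Big(\sum_{J_l}a_k^2y_k^2\Big)^{1/2},\qquad c_l=\Big(\frac1n\sum_{J_l}a_k^2\Big)^{1/2}.$$
The function $z_l$ is convex and $\alpha_l$-Lipschitz, and $\hat Q_{J_l}=(z_l^2-c_l^2)_+^{1/2}$. Choose $\epsilon_l$ proportional to $k_l^{(1-4s)/3}$ with $\sum_l\epsilon_l=\epsilon$, and set
$$K_l=1+c_l/\epsilon_l,\qquad U_l=K_l(z_l-c_l)_+,\qquad V_l=(U_l-\hat Q_{J_l})_+ .$$

The function $\sqrt{z^2-c_l^2}$ is concave and increasing for $z\ge c_l$. It follows that $U_l$ and $V_l$ are convex, nondecreasing, $K_l$-Lipschitz functions of $z_l$. They are therefore convex and $K_l\alpha_l$-Lipschitz in $y$.

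Their difference $\phi_l=U_l-V_l=\min(U_l,\hat Q_{J_l})$ satisfies
$$0\le\hat Q_{J_l}-\phi_l\le\sup_{d\ge0}\big[\sqrt{2c_ld}+d-K_ld\big]=\epsilon_l/2 .$$
Put $\hat Q=(\sum_l\phi_l^2)^{1/2}$. Since $|J_l|\le m^2$, Lemma 4.2 gives
$$\sum_l\mathbf E(\hat Q_{J_l}-Q_{J_l})^2\le\frac{11m}n\sum_l\alpha_l^2\lesssim\frac{m\epsilon}n .$$
Together with (13), this yields $\mathbf E|\hat Q-Q|\lesssim\epsilon+m/n$.

Now define
$$\Psi(y)=\max_{x,\omega}\Big[\langle y,x\rangle-\tfrac12\|x\|^2+\sum_l\big(\omega_lU_l(y)+(1-\omega_l)V_l(y)\big)\Big],$$
where $x\in\mathcal G_s^{(m)}$, $\omega\in[0,1]^L$ and $\|\omega\|\le B(x)$. This function is convex and Lipschitz. Maximizing over $\omega$ gives
$$\Psi(Y)=\max_x\hat H(x)+\sum_lV_l(Y).$$
Hence the first $m$ coordinates of $\nabla\Psi(Y)$ are the $\hat x$ of step 1, formed with the present $\hat Q$. The gradient has norm at most $K_l\alpha_l$ on $J_l$, and vanishes beyond coordinate $m^2$.

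We have $\alpha_l^2c_l^2\le k_l^{1-4s}/n$. Summing geometric series, which uses $s\ne1/4$, we obtain
$$\sum_lK_l^2\alpha_l^2\lesssim\epsilon+\frac{1}{n\epsilon^2}\Big(\sum_lk_l^{(1-4s)/3}\Big)^3\lesssim\epsilon+\frac{\max(m,m^{2-4s})}n .$$
By (12), the risk of $\nabla\Psi(Y)$ is at most a constant times
$$m^{-2s}+\max(m,m^{2-4s})/n .$$
Take $m\asymp n^{1/(2s+1)}$ if $s>1/4$, and $m\asymp n^{1/(2-2s)}$ if $s<1/4$. Proposition 2.1 completes part 3, and with it the theorem. ■

## VII. Discussions

In the Gaussian model, for convex classes of diameter at most one and misspecification at most one, the worst-case cost of estimating the best parameter by IRM is a squaring of the sample size. The cost comes from the form of the estimator. A sharper analysis, such as the localized bounds of [19], cannot remove it. The target $\Pi$ is itself the gradient of a convex function, yet on our examples no rate-optimal estimator of it can be one.

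The lower bounds require the prior and temperature to be fixed before the data are seen. Hierarchical priors are included, but cross-validation and empirical Bayes are not. Indeed, the minimax estimator of Section VI-D can be read as least squares with the estimated penalty $-\hat QB(x)$. For this problem, estimating one penalty weight can gain a power of $n$ over every prior mixture. This marks a limit to the principle in [1] that prior mixtures can replace prior selection. The estimate $\hat Q$ uses the known noise level.

Our results do not contradict the theorems of [1], and they do not give a separation in excess loss. The improved estimators discard the short coordinates, which matter little for distance but can dominate $R$.

Two questions are left open. One is whether Theorem 3.1 holds with a prior supported on $\mathcal G$. The other is the exact order of $\mathsf I_n(\mathcal G_s)$ at $s=1/4$.
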